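\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\begin{frontmatter}

\title{An Exact Finite-dimensional Feature Map for Kernel Lengths, and the Strong Converse of Rademacher's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kernel function gives its input space the geometry of a subset of a Hilbert space. A feature map with one coordinate per training point reproduces the kernel whenever one argument is a training point, but it distorts the geometry among test points.
In this paper, we show that the intrinsic geometry of the whole input space can be reproduced exactly, in a dimension that does not depend on the data. If the input space has box dimension $\delta$ in the kernel distance, then for every integer $M>2\delta$ there is an injective, nonexpanding feature map into $\R^M$ that preserves the length of every rectifiable curve. No smoothness of the kernel or of its domain is assumed, and for integer $\delta$ the bound on $M$ is optimal. Under a doubling condition, and with more coordinates, all geodesic distances are preserved as well.
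The proof uses optimal transport to flatten an arbitrary small set by a nonexpanding map close to the identity. As a first application, we obtain a feature map that is exact both for training--test inner products and for lengths. As a second application, we prove the strong converse of Rademacher's theorem in every dimension: for each null set in $\R^n$, some Lipschitz map $\R^n\to\R^n$ is differentiable at none of its points.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Every kernel function $k$ on a set $X$ can be written as $k(x,z)=\langle\psi(x),\psi(z)\rangle$, where $\psi$ maps $X$ to a Hilbert space $H$. It therefore defines the kernel distance
\begin{equation}
d_k(x,z)=|\psi(x)-\psi(z)|=\sqrt{k(x,x)+k(z,z)-2k(x,z)}.
\end{equation}
This distance in turn defines the lengths of curves, and the geodesic distance between two points is the infimum of the lengths of curves joining them. These intrinsic quantities are the ones that manifold learning methods such as Isomap \cite{Isomap} estimate.

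Ghiasi-Shirazi and Qaraei \cite{GQ} sought a finite-dimensional replacement for $\psi$ that is exact for an arbitrary kernel. Given training points $x_1,\dots,x_N$ with invertible kernel matrix $K$, they use
\begin{equation}\label{eq:empirical}
\phi_0(z)=K^{-1/2}[k(x_1,z),\dots,k(x_N,z)]^T,
\end{equation}
which is also known as the kernel PCA map \cite{Scholkopf}. It satisfies $\langle\phi_0(x_i),\phi_0(z)\rangle=k(x_i,z)$ for every $z$. Two difficulties remain. The dimension grows with $N$, and nothing is guaranteed between two test points, although such pairs are the ones that matter when test data are visualized.

Some forms of exactness are impossible. A map into $\R^M$ cannot reproduce all values of a kernel of rank greater than $M$. The Nystr\"om method \cite{WS} and random Fourier features \cite{RR} accept an additive error, and relative error bounds for distances are known for special kernels \cite{Cheng} and for snowflaked distances \cite{GK}. For general kernels even these fail in any fixed dimension. The recent negative solution \cite{OpenAI} of the Lang--Plaut problem \cite{LP} gives a compact doubling subset of a Hilbert space whose distances cannot be preserved, up to any constant factor, in any finite dimension.

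In this article, we prove that lengths can nevertheless be preserved exactly, under an assumption on covering numbers alone (Theorem~\ref{thm:main}). The result applies in particular to the example of \cite{OpenAI}. For Riemannian manifolds it is the theorem of Nash and Kuiper \cite{Nash,Kuiper}. Their theorem was extended to inverse limits of polyhedra of bounded dimension by Petrunin \cite{Petrunin} and Minemyer \cite{Minemyer}, and to sub-Riemannian manifolds by Le Donne \cite{LeDonne}. These works start from a space that comes with low-dimensional smooth or polyhedral approximations. The image of an arbitrary kernel has no such structure, and our main task is to create a substitute for it.

The tool that does this also answers a question about differentiability. Rademacher's theorem says that a Lipschitz map is differentiable outside a null set. The strong converse asks whether every null set in $\R^n$ is contained in such an exceptional set \cite[Question~5.1]{DPRsurvey}. This holds for $n=1$ \cite{Zahorski} and $n=2$ \cite{ACP}. The weak converse, which concerns almost every point of a singular measure, follows from \cite{AM,DPR}. The strong converse for $n\ge3$ was announced by Cs\"ornyei and Jones (see \cite[Section~5]{DPRsurvey}), but to our knowledge no proof has been published. We give one in Theorem~\ref{thm:rad}.

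Several ingredients come from earlier work. Bate \cite{Bate} collapses sets by small Lipschitz perturbations, with control outside a subset of small measure. We need control at every point, since a curve can lie entirely in the discarded subset. The minimization in Lemma~\ref{lem:transport} is a barycentric transport problem, and Gozlan and Juillet \cite{GJ} showed that such problems lead to nonexpanding gradient maps. Estimating a convex function through the volume of its subdifferentials is the classical idea behind Alexandrov's estimate for the Monge--Amp\`ere equation. The use of Baire category for length-preserving maps follows \cite{LeDonne}.

Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:train} combines it with the map \eqref{eq:empirical} and derives the exactness of the metric tensor. Section~\ref{sec:rad} proves the converse of Rademacher's theorem. The appendix contains the version of Kuiper's construction that we use.

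\section{The exact and finite-dimensional feature mapping}\label{sec:main}

We identify points at kernel distance zero and regard $X$ as a subset of $H$. Let $\mathcal N(r)$ be the least number of balls of radius $r$ that cover $X$. The upper box dimension is
\[
\dim_B X=\limsup_{r\to0}\frac{\log\mathcal N(r)}{\log(1/r)}.
\]
The Assouad dimension $\dim_A X$ is the infimum of those $\beta$ for which, for some $C$ and all $r<R$, every ball of radius $R$ in $X$ is covered by $C(R/r)^\beta$ balls of radius $r$. It is finite exactly when $X$ is doubling, and $\dim_BX\le\dim_AX$ for bounded $X$. We write $\ell(\gamma)$ for the length of a continuous curve $\gamma$, measured by $d_k$ when $\gamma$ lies in $X$. Matrix norms are operator norms.

\begin{theorem}\label{thm:main}
Let $k$ be a kernel on $X$ with $\dim_BX<\infty$, and let $M>2\dim_BX$ be an integer.
\begin{enumerate}
\item[(a)] There is an injective map $\phi:X\to\R^M$ such that $|\phi(x)-\phi(z)|\le d_k(x,z)$ for all $x,z\in X$, and
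\begin{equation}\label{eq:exact}
\ell(\phi\circ\gamma)=\ell(\gamma)
\end{equation}
for every curve $\gamma$ in $X$ of finite length.
\item[(b)] If also $\dim_AX<\infty$ and $M\ge3\lfloor\dim_AX\rfloor+2$, then $\phi$ can be chosen so that \eqref{eq:exact} holds for every curve. The geodesic distances of $X$ and of $\phi(X)$ then coincide.
\end{enumerate}
In both cases, such maps form a residual subset of the $1$-Lipschitz maps $X\to\R^M$ with the uniform distance.
\end{theorem}

For an integer $\dim_BX=d$, the bound $M\ge2d+1$ cannot be lowered. Take the linear kernel on the $d$-skeleton of the $(2d+2)$-simplex. By the van Kampen--Flores theorem \cite{Matousek}, this set has no continuous injection into $\R^{2d}$.

The proof first projects $X$ to a space $\R^q$ of large and uncontrolled dimension. It then moves the projected set slightly, by a map whose derivative has nearly low rank at every point of the set. The resulting low-rank metric can be realized in $\R^M$.

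\subsection{Flattening a small set by optimal transport}

\begin{lemma}\label{lem:transport}
Let $0\le d<q$ be integers. There is $c_q>0$ with the following property. Let $\tau,R>0$, and let $B(y_i,h_i)$ be finitely or countably many balls in $\R^q$ with
\[
\sum_i h_i^{d+1}\le c_q(\tau R)^{d+1}.
\]
Then there are a $1$-Lipschitz map $s:\R^q\to\R^q$ with $|s-\id|\le R$, and orthogonal projections $Q_i$ of rank $q-d$, such that
\begin{equation}\label{eq:flat}
|Q_i(s(y)-s(y_i))|\le\tau h_i\qquad\text{whenever }|y-y_i|\le h_i .
\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $R=1$. It suffices to treat finite families, since the countable case follows by the Arzel\`a--Ascoli theorem and a diagonal argument for the $Q_i$. Let $B$ be the closed unit ball and $|B|$ its volume. Put
\[
c_q=\frac{|B|}{2(8q^{3/2})^q},\qquad m_i=\frac{|B|\,h_i^{d+1}}{\sum_jh_j^{d+1}}\ge\frac{|B|}{c_q}\Big(\frac{h_i}{\tau}\Big)^{d+1}.
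\]

\emph{The map.} Consider all families of measurable functions $f_i\ge0$ on $B$ with $\sum_if_i=1$ and $\int f_i=m_i$. They form a convex, weak-$*$ compact set. Choose a family whose barycenters $b_i=m_i^{-1}\int\xi f_i(\xi)\,d\xi$ minimize
\[
\sum_im_i|y_i-b_i|^2,
\]
and put $z_i=y_i-b_i$. Differentiating along a segment towards any other family shows that, with the $z_i$ held fixed, our family maximizes $\sum_i\int\langle z_i,\xi\rangle f_i(\xi)\,d\xi$. It is thus an optimal transport plan between Lebesgue measure on $B$ and the masses $m_i$. By Kantorovich duality \cite[Theorem~5.10]{Villani}, there are numbers $\lambda_i$ such that $f_i$ vanishes almost everywhere outside the closed convex set
\[
C_i=\{\xi\in B:\langle z_i,\xi\rangle-\lambda_i=\Phi(\xi)\},\qquad
\Phi(\xi)=\max_j\big(\langle z_j,\xi\rangle-\lambda_j\big).
\]
In particular $b_i\in C_i$. Set $\Phi=+\infty$ outside $B$. Then $z_i\in\partial\Phi(\xi)$ for every $\xi\in C_i$.

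Let $b(y)\in B$ minimize $\Phi(\xi)+\frac12|\xi-y|^2$, and let $s(y)=y-b(y)$. Clearly $|s-\id|\le1$. The point $b(y)$ is characterized by $y-b(y)\in\partial\Phi(b(y))$, so $b(y_i)=b_i$ and $s(y_i)=z_i$. Monotonicity of $\partial\Phi$ gives $\langle s(y)-s(y'),b(y)-b(y')\rangle\ge0$. Hence
\[
|s(y)-s(y')|^2+|b(y)-b(y')|^2\le|y-y'|^2,
\]
and both $s$ and $b$ are $1$-Lipschitz.

\emph{Flatness.} Fix $i$, and let $\xi$ be a random vector with density $f_i/m_i$. Since $\xi$ has a density,
\[
\mathsf N(a)=\mathbb E\,|\langle a,\xi-b_i\rangle|
\]
is a norm on $\R^q$. Let $|y-y_i|\le h_i$ and $a=s(y)-z_i$. Almost surely $\xi\in C_i$, so monotonicity gives $\langle a,b(y)-\xi\rangle\ge0$. Therefore
\[
\langle a,\xi-b_i\rangle\le\langle a,b(y)-b_i\rangle\le h_i^2/2 .
\]
The left side has mean zero, so its mean absolute value is twice the mean of its positive part. Thus
\begin{equation}\label{eq:norm}
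\mathsf N(s(y)-s(y_i))\le h_i^2 .
\end{equation}

It remains to show that $\mathsf N$ is large in $q-d$ directions. By John's theorem, there are an orthonormal basis $e_1,\dots,e_q$ and numbers $0<w_1\le\dots\le w_q$ such that, for all $a$,
\[
\sum_lw_l^2\langle a,e_l\rangle^2\le\mathsf N(a)^2\le q\sum_lw_l^2\langle a,e_l\rangle^2 .
\]
Here $w_l\le\mathsf N(e_l)\le2$. By Markov's inequality, with probability at least $1/2$ we have $|\langle e_l,\xi-b_i\rangle|\le2q^{3/2}w_l$ for all $l$. The density of $\xi$ is at most $1/m_i$, so
\[
\frac{m_i}2\le\prod_{l=1}^q4q^{3/2}w_l\le(8q^{3/2})^q\,w_{d+1}^{d+1}.
\]
It follows that $w_{d+1}\ge h_i/\tau$. Let $Q_i$ project onto the span of $e_{d+1},\dots,e_q$. Then $|Q_ia|\le\mathsf N(a)/w_{d+1}$, and \eqref{eq:norm} gives \eqref{eq:flat}.
\end{proof}

Smoothing turns \eqref{eq:flat} into a statement about derivatives.

\begin{lemma}\label{lem:smooth}
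Let $0\le d<q$ and $Y\subset\R^q$. Suppose that either
\begin{enumerate}
\item[(i)] $Y$ is compact and $\dim_BY<d+1$, or
\item[(ii)] $q=d+1$ and $Y$ has Lebesgue measure zero.
\end{enumerate}
For every $\eta>0$ there is a $(1+\eta)$-Lipschitz map $s:\R^q\to\R^q$ with $|s-\id|\le\eta$, smooth on a neighborhood of $Y$, such that $Ds(y)$ is within $\eta$ of a matrix of rank at most $d$ for every $y\in Y$. In case (i), $s$ is smooth everywhere.
\end{lemma}

\begin{proof}
Constants $C$ depend only on $q$. Let $\rho_t$ be a standard mollifier of radius $t$. Take $\theta>0$ small, $\tau=\theta^2$ and $R=\eta/2$. If $s_0$ is a map given by Lemma~\ref{lem:transport}, then differentiating the mollifier and using \eqref{eq:flat} gives
\begin{equation}\label{eq:moll}
\|Q_iD(s_0*\rho_t)(y)\|\le C\tau h_i/t
\qquad\text{if }|y-y_i|\le h_i/2,\ t\le h_i/2 .
\end{equation}
Note that any matrix $T$ is within $\|Q_iT\|$ of $(I-Q_i)T$, whose rank is at most $d$.

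In case (i), for small $h$ we can cover $Y$ by balls $B(y_i,h/2)$ with $\sum_ih^{d+1}$ as small as we wish. Apply Lemma~\ref{lem:transport} with $h_i=h$, and take $s=s_0*\rho_{\theta h}$.

In case (ii), take an open set $W\supset Y$ of small measure, and a Whitney partition of unity $(\chi_i)$ on $W$ \cite[Chapter~VI]{Stein}. It is locally finite, and at most $C$ supports contain any given point. Each $\chi_i$ is supported in a ball $B(y_i,h_i/2)$ and has $|\nabla\chi_i|\le C/h_i$. On its support, $\dist(\cdot,W^c)$ is comparable to $h_i$. Finally, $\sum_ih_i^q\le C|W|$, so Lemma~\ref{lem:transport} applies if $|W|$ is small enough. Put
\[
s=\sum_j\chi_j\,(s_0*\rho_{\theta h_j})\ \text{ on }W,\qquad s=s_0\ \text{ on }W^c .
\]
Since $\sum_j\nabla\chi_j=0$ and $|s_0*\rho_{\theta h_j}-s_0|\le\theta h_j$, on $W$ we have
\[
\Big\|Ds-\sum_j\chi_jD(s_0*\rho_{\theta h_j})\Big\|\le C\theta .
\]
Hence $\|Ds\|\le1+C\theta$ on $W$. By \eqref{eq:moll}, also $\|Q_iDs\|\le C\theta$ on the support of $\chi_i$.

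Moreover $|s-s_0|\le C\theta\dist(\cdot,W^c)$, so $s$ is continuous, and $|s-\id|\le\eta$ when $\theta$ and $|W|$ are small. Splitting a segment at its first and last points in $W^c$ shows that $s$ is $(1+C\theta)$-Lipschitz on $\R^q$.
\end{proof}

\subsection{Realizing the flattened metric in \texorpdfstring{$\R^M$}{R\^M}}

\begin{lemma}\label{lem:nash}
Let $Y\subset\R^q$ be compact with $\dim_BY<d+1\le q$, and let $M\ge2d+1$. Let $f:\R^q\to\R^M$ be smooth and $1$-Lipschitz, and let $\zeta>0$. There are smooth maps $s:\R^q\to\R^q$ and $F:\R^q\to\R^M$ with
\[
|s-\id|\le\zeta,\qquad|F-f|\le\zeta,\qquad\Lip F\le1+\zeta,
\]
such that, at every point of $Y$, the matrix $DF$ is within $\zeta$ of a matrix of rank at most $d$ and
\[
\|DF^TDF-Ds^TDs\|\le\zeta .
\]
\end{lemma}

\begin{proof}
Take $s$ from Lemma~\ref{lem:smooth}(i). Write $o(1)$ for a quantity bounded by a function of $\eta$ and $q$ that tends to zero with $\eta$. Put $g=Ds^TDs$, $F_0=f\circ s$ and $g'=g-DF_0^TDF_0$. Then $0\preceq g'\preceq g\preceq(1+\eta)^2I$.

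Cover $Y$ by finitely many open balls $U_c$ of equal radius, centered at points $y_c\in Y$, on each of which $g$ and $g'$ vary by at most $\eta$. Choosing the centers as a maximal separated set, we can divide the balls into $C(q)$ classes of pairwise disjoint balls. Take continuous functions $\varphi_c\ge0$, compactly supported in $U_c$, with $\sum_c\varphi_c^2=1$ on $Y$.

For each $c$ there is an orthogonal projection $\Pi_c$ of rank $d$ with $\|Ds(y_c)(I-\Pi_c)\|\le\eta$. Since $0\preceq g'\preceq g$, we have $g'(y_c)=\Pi_cg'(y_c)\Pi_c+o(1)$. Diagonalizing these matrices gives
\begin{equation}\label{eq:primitive}
g=DF_0^TDF_0+\sum_c\sum_{l=1}^da_{cl}^2\,e_{cl}e_{cl}^T+o(1)\qquad\text{on }Y,
\end{equation}
where $e_{c1},\dots,e_{cd}$ is an orthonormal basis of the range of $\Pi_c$, and $a_{cl}$ is a nonnegative multiple of $\varphi_c$.

Starting from $F=F_0$, we add the terms of this sum to $DF^TDF$. Suppose some have been added, with error $o(1)$ and with $\Lip F\le1+o(1)$. All terms are positive semidefinite, so any term not yet added satisfies
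\[
DF^TDF+a_{cl}^2e_{cl}e_{cl}^T\preceq g+o(1)I\qquad\text{on }Y.
\]
In particular, $DF(I-\Pi_c)=o(1)$ on $Y\cap U_c$. Lemma~\ref{lem:kuiper} in the appendix therefore adds this term with error $o(1)$. It changes $F$ only in $U_c$, by $o(1)$, and keeps $\Lip F\le1+o(1)$.

Disjoint balls can be treated simultaneously, so there are only $C(q)d$ rounds and the final errors are still $o(1)$. At the end, $DF^TDF=g+o(1)$ on $Y$, which also gives the assertion on the rank. Take $\eta$ small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Replacing $X$ by its closure changes neither dimension, so assume that $X$ is compact. We may also assume that $H$ is infinite-dimensional. Put $d=\lfloor\dim_BX\rfloor$, so that $M\ge2d+1$. Let $\mathcal L$ be the complete metric space of $1$-Lipschitz maps $X\to\R^M$. For a map $u$ and a pair $x,z$, write $\Delta u=u(x)-u(z)$.

Let $\mathcal G_j$ be the set of $f\in\mathcal L$ such that
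\[
\ell(f\circ\gamma)\ge|\gamma(0)-\gamma(1)|-1/j
\]
for all curves $\gamma:[0,1]\to X$ of length at most $j$ in case (a), and for all curves in case (b). Let $\mathcal I_j$ be the set of $f\in\mathcal L$ with $f(x)\ne f(z)$ whenever $|x-z|\ge1/j$.

A map in all these sets is injective. It satisfies $\ell(f\circ\gamma)\ge|\gamma(0)-\gamma(1)|$ for every curve under consideration. Applying this to the pieces of a partition gives $\ell(f\circ\gamma)\ge\ell(\gamma)$, and the reverse inequality holds because $f$ is $1$-Lipschitz. Such a map is a homeomorphism onto its image, which gives the statement on geodesic distances in (b). By Baire's theorem, it suffices to show that each $\mathcal G_j$ and each $\mathcal I_j$ contains a dense open set.

\medskip\noindent\emph{Step 1: a smooth approximation.}
Fix $f\in\mathcal L$ and $0<\varepsilon<1$. Choose an orthogonal projection $P$ of finite rank $q>d$ with $|Px-x|\le\varepsilon$ on $X$. Identify its range with $\R^q$ and put $Y=P(X)$. By Kirszbraun's extension theorem and mollification, there is a smooth $1$-Lipschitz map $f_0:\R^q\to\R^M$ with $|f_0\circ P-f|\le2\varepsilon$ on $X$.

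Apply Lemma~\ref{lem:nash} to $f_0$ with $\zeta\le\varepsilon^2/2$, and put $u=F\circ P$ and $\sigma=s\circ P$. Then $|\sigma-\id|\le2\varepsilon$ on $X$. Since $F$ and $s$ are smooth, for every sufficiently small $R\le\varepsilon$ we have
\begin{equation}\label{eq:local}
|\Delta u|^2\ge|\Delta\sigma|^2-2\zeta R^2\qquad\text{whenever }|x-z|=R.
\end{equation}

In case (a), put $f'=u/(1+\varepsilon)\in\mathcal L$. Every $f''\in\mathcal L$ within $\varepsilon R/2$ of $f'$ satisfies
\begin{equation}\label{eq:step}
|\Delta f''|\ge\frac{|\Delta\sigma|}{1+\varepsilon}-2\varepsilon R\qquad\text{whenever }|x-z|=R .
\end{equation}

\medskip\noindent\emph{Step 2: removing the error term in case (b).}
Put $p=\lfloor\dim_AX\rfloor\ge d$. Le Donne and Rajala \cite{LR} proved that the Nagata dimension is at most the Assouad dimension. Thus there is $C_0$ such that, for every $h>0$, the set $X$ is covered by $p+1$ families of nonempty sets of diameter at most $C_0h$, with distinct sets of one family at distance at least $2h$. The cover is finite by compactness. Take $h$ small and $R=(C_0+1)h$. The constants below depend only on $X$ and $M$.

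For each set $S$ of the cover, choose $x_S\in S$ and a subspace $E_S\subset\R^M$ of dimension $M-d\ge2p+2$ on which $DF(Px_S)^T$ has norm at most $\zeta$. Call two sets neighbors if their distance is at most $3R$. Since $X$ is doubling, each set has boundedly many neighbors.

We choose unit vectors $\nu_S\in E_S$ one at a time, in the manner of \cite{DS}. We require $\nu_S$ to be at distance at least $c_1$ from the span of any $2p+1$ or fewer vectors already chosen for neighbors of $S$. Each such span is orthogonal to some unit vector $v\in E_S$, and it suffices to have $|\langle\nu_S,v\rangle|\ge c_1$. There are boundedly many spans, so a random unit vector of $E_S$ succeeds with positive probability if $c_1$ is a small constant. Define
\[
G(x)=\sum_S\big(h-\dist(x,S)\big)_+\,\nu_S .
\]
At most $p+1$ terms are nonzero at each point. Hence $|G|\le(p+1)h$ and $\Lip G\le2p+2$.

Let $|x-z|=R$. Then $\Delta G$ is a combination of at most $2p+2$ unit vectors belonging to mutual neighbors. Their Gram determinant is bounded below by our choice, and hence so is their least singular value. A set containing $x$ has coefficient exactly $h$ in this combination. Therefore $|\Delta G|\ge cR$.

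For small $h$, continuity of $DF$ gives $|\langle\Delta u,\nu_S\rangle|\le2\zeta R$ for each of these vectors, so $|\langle\Delta u,\Delta G\rangle|\le C\zeta R^2$. With $\theta=\varepsilon/(4p+4)$, inequality \eqref{eq:local} yields
\[
|\Delta(u+\theta G)|^2\ge|\Delta\sigma|^2+\big(\theta^2c^2-2\zeta-2\theta C\zeta\big)R^2 .
\]
The constants $c$ and $C$ do not depend on $\zeta$, so we may choose $\zeta$ at the outset to make the bracket positive. Put $f'=(u+\theta G)/(1+\varepsilon)\in\mathcal L$. The pairs at distance $R$ form a compact set. Hence all $f''$ in a neighborhood of $f'$ satisfy \eqref{eq:step} without the term $2\varepsilon R$.

\medskip\noindent\emph{Step 3: curves.}
Given $\gamma$, put $t_0=0$ and let $t_{i+1}$ be the first time after $t_i$ at which $\gamma$ is at distance $R$ from $\gamma(t_i)$. By uniform continuity, this stops at some $t_J$. We have $JR\le\ell(\gamma)$ and $|\gamma(t_J)-\gamma(1)|<R$. Summing \eqref{eq:step} gives
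\[
\ell(f''\circ\gamma)\ge\frac{|\gamma(0)-\gamma(1)|-5\varepsilon}{1+\varepsilon}-2\varepsilon\,\ell(\gamma),
\]
with the last term absent in case (b). For small $\varepsilon$, a neighborhood of $f'$ therefore lies in $\mathcal G_j$. Since $f'\to f$ as $\varepsilon\to0$, the interior of $\mathcal G_j$ is dense.

\medskip\noindent\emph{Step 4: injectivity.}
The set $\mathcal I_j$ is open by compactness. For density we use the argument of \cite{SYC}. It suffices to approximate maps $f$ with $\Lip f<1$. Choose a finite-rank projection $P$ with $|P(x-z)|\ge1/(2j)$ whenever $|x-z|\ge1/j$. Let $T$ be a matrix whose entries are independent and uniform in a small interval around zero, so that $f+TP\in\mathcal L$.

The pairs at distance at least $1/j$ have a $2r$-net, consisting of such pairs, of size at most $\mathcal N(r)^2$. If $f+TP$ identifies one of the pairs, then $|\Delta f+TP(x-z)|\le4r$ for a pair of the net. For each net pair this has probability $O(r^M)$. Since $\mathcal N(r)^2r^M\to0$, almost surely $f+TP\in\mathcal I_j$. This completes the proof. \qed

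\section{Exactness for training and test data}\label{sec:train}

\subsection{Completing the explicit feature map}

The map \eqref{eq:empirical} can shorten curves by an arbitrarily large factor. For the Gaussian kernel, for example, it sends all points far from the training data close to the origin. A number of extra coordinates independent of $N$ repairs this.

\begin{corollary}
Let $M>2\dim_BX$ be an integer, and let $\phi_0$ be the map \eqref{eq:empirical}. There is $\phi_1:X\to\R^M$ such that $\phi=(\phi_0,\phi_1)$ is injective, is $1$-Lipschitz, preserves the length of every rectifiable curve, and satisfies
\[
\langle\phi(x_i),\phi(z)\rangle=k(x_i,z)\qquad(1\le i\le N,\ z\in X).
\]
\end{corollary}

\begin{proof}
Let $\Pi$ project $H$ onto the span of the training points. The vectors $\sum_j(K^{-1/2})_{ij}\psi(x_j)$ are an orthonormal basis of this span, and $\phi_0(z)$ lists the coordinates of $\Pi z$ in it. The set $(I-\Pi)X$ contains $0$ and has box dimension at most $\dim_BX$. Apply Theorem~\ref{thm:main}(a) to it, and translate the resulting map $f$ so that $f(0)=0$. Put $\phi_1=f\circ(I-\Pi)$.

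Then $\phi$ is injective and $1$-Lipschitz. Since $\phi_1(x_i)=0$, the inner products with training points are those of $\phi_0$. Finally, let $\gamma$ be parametrized by arc length. Applying \eqref{eq:exact} to all subcurves of $(I-\Pi)\gamma$ gives $|(\phi_1\circ\gamma)'|=|(I-\Pi)\gamma'|$ almost everywhere. Hence $|(\phi\circ\gamma)'|=|\gamma'|$ almost everywhere.
\end{proof}

\subsection{The metric tensor of a Lipschitz kernel}

Let the input space be a bounded open set $\Omega\subset\R^n$, and suppose that $d_k(x,z)\le L|x-z|$. An example is a Gaussian kernel applied to the output of a ReLU network. The box dimension in the kernel distance is at most $n$, so Theorem~\ref{thm:main} gives a map $\phi:\Omega\to\R^{2n+1}$.

By Rademacher's theorem, which also holds for maps into a Hilbert space, $\psi$ and $\phi$ are differentiable almost everywhere. At a point $x$ of differentiability, the matrix $g(x)=D\psi(x)^*D\psi(x)$ satisfies
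\begin{equation}\label{eq:tensor}
d_k(z,z')^2=(z-z')^Tg(x)(z-z')+o(r^2),\qquad z,z'\in B(x,r).
\end{equation}
For a fixed direction $v$, equality \eqref{eq:exact} on segments and Fubini's theorem give $|D\phi\,v|=|D\psi\,v|$ almost everywhere. Finitely many directions determine a quadratic form, so
\[
D\phi(x)^TD\phi(x)=g(x)\qquad\text{for almost every }x.
\]
Thus $2n+1$ features reproduce the metric tensor of every such kernel. Near almost every input, they reproduce test--test distances to first order.

\section{Exceptional sets and the converse of Rademacher's theorem}\label{sec:rad}

The expansion \eqref{eq:tensor} may fail on a null set. We now show that it can fail on any prescribed null set, even for a kernel with only $n$ features.

\begin{theorem}\label{thm:rad}
Let $n\ge1$, and let $E\subset\R^n$ have Lebesgue measure zero. There is a $1$-Lipschitz map $f:\R^n\to\R^n$ that is differentiable at no point of $E$. Moreover, at no point $x\in E$ does the kernel $\langle f(\cdot),f(\cdot)\rangle$ satisfy \eqref{eq:tensor} with any matrix $g(x)$.
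\end{theorem}

The target dimension is optimal. For $n\ge2$, Preiss and Speight \cite{PS} constructed a null set that contains a point of differentiability of every Lipschitz map $\R^n\to\R^{n-1}$.

\begin{proof}
Put $\kappa=1/(2n+2)$. Say that a map $f$ \emph{bends at $x$ at scale $r$} if there are $y,v$ with $|y-x|\le\pi r$, $|v|=\pi r$ and
\begin{equation}\label{eq:bend}
|f(y+v)+f(y-v)-2f(y)|\ge\kappa r .
\end{equation}
If $f$ is differentiable at $x$, the left side is $o(r)$. The same is true if \eqref{eq:tensor} holds at $x$, because the square of the left side equals
\[
2|f(y+v)-f(y)|^2+2|f(y-v)-f(y)|^2-|f(y+v)-f(y-v)|^2 .
\]
It therefore suffices to make $f$ bend at every point of $E$ at arbitrarily small scales.

\medskip\noindent\emph{Claim.} Let $\Lip f<1$, let $f$ be smooth on an open set $U\supset E$, and let $\omega:U\to(0,\infty)$ be continuous. Then there is a triple $(f',U',\omega')$ with the same properties such that:
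\begin{enumerate}
\item $U'\subset U$, and $\omega'\le\omega/2$ on $U'$;
\item $f'=f$ outside $U$, and $|f'-f|\le\omega/2$ on $U$;
\item every map $F$ with $|F-f'|\le\omega'$ on $U'$ bends at each $x\in E$ at some scale $r\le\omega(x)$.
\end{enumerate}

Given the claim, start from $(0,\R^n,1)$ and obtain triples $(f_j,U_j,\omega_j)$. The maps $f_j$ converge uniformly to a $1$-Lipschitz map $f$, and $|f-f_j|\le\omega_j\le2^{-j}$ on $U_j$. By property 3, this $f$ proves the theorem.

To prove the claim, let $L=\Lip f$ and fix $\eta>0$ so small that
\begin{equation}\label{eq:eta}
\big(\max(L+\eta,\tfrac12)^2+2\eta\big)^{1/2}+\eta<1 .
\end{equation}

\medskip\noindent\emph{Step 1: making the derivative nearly singular on $E$.}
Take smooth functions $\chi_1,\chi_2,\dots$ with values in $[0,1]$ and compact supports that are locally finite in $U$, such that at each point of $U$ one of them equals $1$. Choose $\eta_l>0$ with
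\[
\eta_l(1+\Lip\chi_l)\le2^{-l-1}\eta,\qquad \eta_l\le2^{-l-2}\omega\ \text{ on the support of }\chi_l .
\]
Put $u_0=f$. If $u_{l-1}:\R^n\to\R^n$ is Lipschitz, then $u_{l-1}(E)$ is a null set. Apply Lemma~\ref{lem:smooth}(ii) to it, with $q=n$ and parameter $\eta_l$, to obtain $s_l$. Put
\[
u_l=(1-\chi_l)\,u_{l-1}+\chi_l\;s_l\circ u_{l-1}.
\]
Then $\Lip u_l\le(1+\eta_l)\Lip u_{l-1}+\eta_l\Lip\chi_l$, so all these constants are at most $L+\eta<1$. Each $u_l$ is smooth near $E$. At a point of $E$,
\[
\big\|Du_l-\big((1-\chi_l)I+\chi_lDs_l\big)Du_{l-1}\big\|\le\eta_l\Lip\chi_l .
\]
Hence step $l$ raises the least singular value of the derivative at that point by at most $2^{-l-1}\eta$. If $\chi_l=1$ there, the step makes this value at most $2^{-l-1}\eta$.

The sequence $u_l$ is locally eventually constant in $U$. Its limit $u$ equals $f$ outside $U$, satisfies $|u-f|\le\omega/4$ on $U$, and has $\Lip u\le L+\eta$. There is an open set $U'$ with $E\subset U'\subset U$ on which $u$ is smooth and the least singular value of $Du$ is less than $\eta$.

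\medskip\noindent\emph{Step 2: adding waves in the singular directions.}
Since $U'$ has covering dimension at most $n$, it has a locally finite cover by open sets $V_i$, with compact closures in $U'$, such that each point lies in at most $n+1$ of them. We take this cover so fine that there are unit vectors $e_i,\nu_i$ with
\[
|Du\,e_i|\le\eta,\qquad|Du^T\nu_i|\le\eta\qquad\text{on }V_i .
\]
Both vectors exist because $Du$ is a square matrix. Choose compact sets $K_i\subset V_i$ that still cover $U'$, and smooth functions $\varphi_i$ with values in $[0,1]$, supported in $V_i$ and equal to $1$ near $K_i$. Put $w_0=u$ and
\[
w_i(x)=w_{i-1}(x)+\kappa r_i\,\varphi_i(x)\cos\big(\langle e_i,x\rangle/r_i\big)\,\nu_i .
\]
Choose the $r_i>0$ successively, with $r_0=1$, so small that:
\begin{itemize}
\item $r_i\le r_{i-1}/5$, $\ r_i\Lip\varphi_i\le2^{-i}\eta$, and $r_i\le2^{-i-2}\omega$ on $V_i$;
\item $\varphi_i=1$ within distance $2\pi r_i$ of $K_i$;
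\item $|w_{i-1}(y+v)+w_{i-1}(y-v)-2w_{i-1}(y)|\le\kappa r_i$ whenever $\dist(y,K_i)\le\pi r_i$ and $|v|=\pi r_i$.
\end{itemize}
The last condition is possible because $w_{i-1}$ is smooth on $U'$. Let $f'=\lim w_i$. It is smooth on $U'$ and has property 2.

We next bound its Lipschitz constant. At a point of $U'$, the matrix $Dw_i$ is within $\eta$ of $A+B$, where $A=Du$ and $B$ is a sum of at most $n+1$ terms $t_j\nu_je_j^T$ with $|t_j|\le\kappa$. Thus $\|B\|\le1/2$, and both $\|A^TB\|$ and $\|AB^T\|$ are at most $\eta/2$. Consequently,
\begin{align*}
\|A+B\|^2&\le\|A^TA+B^TB\|+\eta
=\left\|\begin{pmatrix}AA^T&AB^T\\BA^T&BB^T\end{pmatrix}\right\|+\eta\\
&\le\max(\|A\|,\|B\|)^2+2\eta .
\end{align*}
Each $w_i$ equals $u$ outside a compact subset of $U'$. So $\Lip w_i$, and hence $\Lip f'$, is bounded by the left side of \eqref{eq:eta}.

Finally, by local finiteness there is a positive continuous function $\omega'\le\omega/2$ on $U'$ with $\omega'\le\kappa r_i/4$ on each $V_i$. Let $|F-f'|\le\omega'$ on $U'$, and let $x\in K_i$. Choose $y$ within $\pi r_i$ of $x$ with $\cos(\langle e_i,y\rangle/r_i)=1$, and put $v=\pi r_ie_i$. The second difference of the $i$th wave at $(y,v)$ has norm $4\kappa r_i$. The second differences of $w_{i-1}$, of the sum of the later waves, and of $F-f'$ each have norm at most $\kappa r_i$. Hence $F$ satisfies \eqref{eq:bend} with $r=r_i\le\omega(x)$. This proves the claim.
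\end{proof}

\section{Conclusions}

We have shown that a small subset of Euclidean space can be flattened, at every one of its points, by an almost nonexpanding map close to the identity. This has three consequences:

\begin{enumerate}
\item Every kernel of finite box dimension has an injective finite-dimensional feature map, independent of the data, that preserves the lengths of all rectifiable curves. In the doubling case, all geodesic distances can be preserved.
\item The explicit map of \cite{GQ} becomes exact for lengths after adding a number of coordinates that does not depend on the size of the training set.
\item A subset of $\R^n$ is contained in the non-differentiability set of a Lipschitz map $\R^n\to\R^n$ if and only if it has measure zero.
\end{enumerate}

Theorem~\ref{thm:main} is an existence result: the map is obtained as a limit, and we give no efficient way to evaluate it. It also says little about kernels, such as the Laplacian kernel, for which every nonconstant curve has infinite length. We do not know whether part (b) holds under the assumptions of part (a).

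\appendix
\section{Kuiper's corrugation near a set of small dimension}

The following is the classical construction of \cite{Nash,Kuiper}. The only adaptation is that the normal direction comes from general position, since $F$ need not be an immersion.

\begin{lemma}\label{lem:kuiper}
Let $Y\subset\R^q$ be compact with $\dim_BY<d+1$, and let $M\ge2d+1$. Let $\Pi$ be an orthogonal projection of rank $d\ge1$, and $e$ a unit vector in its range. Let $a\ge0$ be continuous and compactly supported in an open ball $U$. Let $0<\delta\le1\le L\le2$. Suppose that $F:\R^q\to\R^M$ is smooth and $L$-Lipschitz, and that on $Y\cap U$
\[
\|DF(I-\Pi)\|\le\delta,\qquad\|DF^TDF+a^2ee^T\|\le L^2 .
\]
Then there is a smooth map $F'$, equal to $F$ outside $U$, with $|F'-F|\le\delta$, $\Lip F'\le L+C\delta$, and
\[
\|DF'^TDF'-DF^TDF-a^2ee^T\|\le C\delta\qquad\text{on }Y.
\]
Here $C$ is an absolute constant.
\end{lemma}

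\begin{proof}
Let $e_1,\dots,e_d=e$ be an orthonormal basis of the range of $\Pi$. Consider the $M\times(d+1)$ matrix
\[
Z(y)=[DF(y)e_1,\dots,DF(y)e_d,0].
\]
The matrices of this size and rank at most $d$ form a finite union $\Sigma$ of manifolds of codimension at least $M-d\ge d+1$. Since $\dim_BZ(Y)<d+1$, the set $\Sigma-Z(Y)$ has measure zero. Hence we can add to $Z$ a constant matrix of norm at most $\delta$ so that the resulting columns $v_1,\dots,v_{d+1}$ are independent everywhere on $Y$. The matrix $A=\sum_{l\le d}v_le_l^T$ is within $2\delta$ of $DF$ on $Y\cap U$.

The Gram--Schmidt process gives continuous orthonormal fields $\nu_1,\dots,\nu_{d+1}$ on $Y$. Put $\beta=\langle v_d,\nu_d\rangle>0$ and $r=\sqrt{\beta^2+a^2}$. The Bessel function
\[
J_0(\alpha)=\frac1{2\pi}\int_0^{2\pi}\cos(\alpha\sin t)\,dt
\]
decreases strictly from $1$ to $0$ between the origin and its first positive zero. So $J_0(\alpha)=\beta/r$ defines a continuous function $\alpha$ on $Y$ with values in that interval. Put
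\[
w(y,t)=\big(r\cos(\alpha\sin t)-\beta\big)\nu_d+r\sin(\alpha\sin t)\,\nu_{d+1}.
\]
This function is periodic with mean zero in $t$, vanishes where $a=0$, and is bounded by an absolute constant. It is orthogonal to $v_1,\dots,v_{d-1}$, and $|v_d+w|^2=|v_d|^2+a^2$. Therefore $(A+we^T)^T(A+we^T)=A^TA+a^2ee^T$. It follows that, for $y\in Y$ and all $t$,
\begin{equation}\label{eq:loop}
\begin{gathered}
(DF+we^T)^T(DF+we^T)=DF^TDF+a^2ee^T+O(\delta),\\
\|DF+we^T\|\le L+O(\delta).
\end{gathered}
\end{equation}

Changing $w$ by at most $\delta$ on $Y$, we may assume that it is smooth on $\R^q\times\R$, periodic with mean zero in $t$, and compactly supported in $U$ in the variable $y$. By continuity, the norm bound in \eqref{eq:loop} holds on a neighborhood of $Y$. Multiply $w$ by a smooth cutoff with values in $[0,1]$ that equals $1$ on $Y$ and is supported in this neighborhood. By convexity of the norm, the bound then holds on all of $\R^q$. Finally, set
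\[
F'(y)=F(y)+\frac1\lambda\int_0^{\lambda\langle e,y\rangle}w(y,t)\,dt .
\]
As $\lambda\to\infty$, both $F'-F$ and $DF'-DF-w(y,\lambda\langle e,y\rangle)e^T$ tend to zero uniformly. A sufficiently large $\lambda$ gives the result.
\end{proof}

\end{document}
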